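\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Rational taxation of a multispecies fishery with unknown revenues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regulator taxes the catches from $d$ populations with a known concave cooperative growth law. The agents are myopic and break ties in a fixed way. Their revenues are unknown continuous non-negative functions of the $d$ catches, and need not be concave. The regulator knows upper bounds for total revenue and capacity, and observes the exact total catch. We construct deterministic tax rules which keep all stocks positive and nearly attain the discounted cooperative optimum. If the tax is revised at multiples of $h$, the loss is $O(h^{2/3}\log^{8/3}(1/h))$. If the regulator chooses the dates of $K$ revisions, and growth is smooth and without immigration, the loss is $O(K^{-2}\log^8K)$. The exponents do not depend on $d$. They cannot be improved even for one Verhulst population: the first among deterministic rules, the second even when the revenues are known.
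\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A classical remedy for the over-exploitation of a common fish stock is a landing tax equal to the shadow price of the stock \cite{Cla80}. Rokhlin and Usov \cite{RU} justified it for one population with strictly concave growth and for myopic agents whose revenues need not be concave. They showed that the marginal value of the cooperative problem, updated at suitable dates, induces $\varepsilon$-optimal harvesting. Their regulator must know the revenue function and the capacity of every agent, and requirements of this kind are a standard objection to fishery taxes \cite{Arn90}. The difficulty grows when several species are caught together. A revenue is then a function of many variables, and the correct tax today depends on its behaviour along the whole future harvesting path.

We ask how much is lost if the regulator knows the biology but not the agents. There are $d$ populations, whose growth law is concave and cooperative (Assumption \ref{as:1}). This covers mixed fisheries with bycatch and patches linked by migration. The regulator announces a vector of proportional taxes, observes the total catch of the myopic agents, and announces the next vector. Revenues and profits are never observed. Every experiment takes time and removes real fish.

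The answer depends on what limits the regulator. Suppose first that only the number $K$ of announcements is limited, and that growth is smooth and without immigration. Then one rule loses $O(K^{-2}\log^8K)$ for all agent communities with given bounds on revenue and capacity. A fully informed regulator can be forced to lose $cK^{-2}$. So, in the worst case, \emph{ignorance of the revenues costs at most a polylogarithmic factor in the number of tax revisions, for any fixed number of species}. Suppose next that the tax can be changed only at multiples of $h$. Then the loss is $O(h^{2/3}\log^{8/3}(1/h))$, and no deterministic rule has a better exponent. An informed regulator loses $O(h)$, so here ignorance does have a price. Both lower bounds hold for one Verhulst population which starts above its ``golden rule'' level and can be overfished.

Let us mention the closest earlier work. Karp and Livernois \cite{KarLiv94} adjust a tax by trial and error in order to meet a prescribed target. Weitzman \cite{Wei02} studies landing fees when the stock, rather than the revenue, is uncertain. Roth, Slivkins, Ullman and Wu \cite{RSUW} learn welfare maximizing prices under a fixed supply constraint. They allow random buyers and use a number of rounds polynomial in $1/\varepsilon$. Paes Leme and Wong \cite{PLW} find equilibrium prices of a static market from aggregate demand by a cutting plane method. Applied to a tax path with $N$ dates, such a method makes about $N$ iterations of $N$ trials each. In our construction this would give only the rates $K^{-1}$ and $h^{1/2}$. Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} minimize a sum of $N$ low-dimensional convex functions with a nearly linear number of queries. Their method separates points from epigraphs, so here it would need the unobserved profits. We borrow from them the idea of querying only a summand whose local model has become unreliable, and of measuring progress by an entropic potential.

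In Section \ref{sec:2} we show that harvesting plans which are constant on intervals of length $\Delta$ lose only $O(\Delta^2)$, although optimal strategies may be irregular or fail to exist. In Section \ref{sec:3} we find a nearly optimal plan with $N$ intervals from $O(N\log^3N)$ observations of the catch. This is the main step. In Section \ref{sec:4} the plan is turned into tax rules, and in Section \ref{sec:5} we prove the lower bounds.

As in \cite{RU}, the model is deterministic, the agents are myopic, and revenues do not depend on the stock. We count observations, not arithmetic operations, and put no ceiling on the tax rates. For randomized rules on a calendar of step $h$ we prove only the lower bound $ch^{3/4}$, and leave their exact exponent open.

\section{Cooperative harvesting problem: piecewise constant plans}
\label{sec:2}
Inequalities between vectors are componentwise, $|\cdot|$ is the maximum norm, $\one=(1,\dots,1)$ and $\Pi=[0,1]^d$. The biomass vector satisfies
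\begin{equation}\label{2.1}
X_t=x+\int_0^t b(X_s)\,ds-\int_0^tq_s\,ds,\qquad x\in(0,1]^d,
\end{equation}
where $q\ge0$ is the total catch rate.

\begin{assumption}\label{as:1}
The map $b:\Pi\to\mathbb R^d$ is Lipschitz, with constant $L$. Each $b_j$ is concave, and is non-decreasing in $y_l$ for $l\ne j$. Moreover, $b(0)\ge0$, $b(\one)\le0$, and $b(y^\circ)>0$ for some $y^\circ\in(0,1]^d$.
\end{assumption}

\emph{This assumption is in force throughout.} It holds, for instance, if
$$b_j(y)=r_jy_j(1-y_j)+\sum_l m_{jl}(y_l-y_j),\qquad r_j>0,\quad m_{jl}\ge0,$$
and for all growth functions considered in \cite{RU}.

Extend $b$ to $\mathbb R^d$ by composing it with the coordinatewise projection onto $\Pi$. Absolutely continuous paths then obey the usual comparison principle:
\begin{equation}\label{2.2}
W_0\le X_0,\quad \dot W-b(W)\le\dot X-b(X)\ \text{a.e.}\quad\Longrightarrow\quad W\le X.
\end{equation}
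Indeed, $b_j(W)-b_j(X)\le L|(W-X)^+|$ whenever $W_j>X_j$, so Gronwall's inequality applies to $\sum_j(W_j-X_j)^+$. In particular, solutions of (\ref{2.1}) satisfy $X\le\one$.

A \emph{community} consists of any finite number of agents. Agent $i$ has a compact set $A_i\subset\mathbb R^d_+$ of catch vectors, with $0\in A_i$, and a continuous revenue $f_i:A_i\to\mathbb R_+$, with $f_i(0)=0$. The regulator knows upper bounds for the total capacity and the total revenue. By a choice of the units of time and money we take them to be
$$\sum_iA_i\subset\Pi,\qquad\sum_i\max f_i\le1.$$
A measurable strategy $\alpha^i_t\in A_i$ is \emph{admissible} if the catch $q=\sum_i\alpha^i$ keeps $X\ge0$. The zero strategy is admissible by (\ref{2.2}). The cooperative value is
$$v(x)=\sup_{\alpha\ \text{admissible}}J(\alpha),\qquad J(\alpha)=\int_0^\infty e^{-\beta t}\sum_if_i(\alpha_t^i)\,dt,\quad\beta>0.$$
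Under a tax $p\in\mathbb R^d_+$ the maximal total profit is
\begin{equation}\label{2.3}
\varphi(p)=\sum_i\max_{u\in A_i}(f_i(u)-p\cdot u)\in[0,1].
\end{equation}
Except in Section \ref{sec:3}, constants may depend on $b$, $\beta$ and $x$. \emph{They do not depend on the community}, unless we say so.

Call a measurable plan $a:\mathbb R_+\to\Pi$ \emph{$\gamma$-feasible} if there are a continuous $Y:\mathbb R_+\to\Pi$ and a bounded measurable $g\le b(Y)$ such that
$$\Bigl|Y_t-x-\int_0^t(g_s-a_s)\,ds\Bigr|\le\gamma,\qquad t\ge0.$$
This notion does not involve the community. Since $b$ is concave, the $\gamma$-feasible plans form a convex set. A plan remains $\gamma$-feasible if it is set to zero after some date: replace $g$ by $g-a$ from that date on.

Errors in (\ref{2.1}) may grow exponentially. The first lemma shows that a small proportional cut of the catch absorbs them for all time.

\begin{lemma}\label{lem:1}
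There is a constant $C_1$ with the following property. Let $a$ be $\gamma$-feasible, $\gamma>0$, and let $\theta=C_1\gamma\le1$. Suppose that
$$q\le(1-\theta)a+\gamma\one+\dot e\quad\text{a.e.},$$
where $e$ is Lipschitz, $e_0=0$ and $|e|\le\gamma$. Then the solution of (\ref{2.1}) satisfies $X_t\ge\gamma\one$ for all $t$.
\end{lemma}
\begin{proof}
Take $\lambda\in(0,1)$ with $x^\circ:=\lambda y^\circ\le x$. By concavity $b(x^\circ)>0$. Choose $C_1$ so that $C_1x^\circ\ge3\one$ and $C_1b(x^\circ)\ge(2L+1)\one$. Put
$$V_t=(1-\theta)Y_t+\theta x^\circ,\qquad W_t=(1-\theta)\Bigl(x+\int_0^t(g-a)\,ds\Bigr)+\theta x^\circ-e_t.$$
Then $W_0\le x$ and $|W-V|\le2\gamma$, so $W\ge\gamma\one$. Furthermore,
\begin{align*}
\dot W&\le(1-\theta)b(Y)-q+\gamma\one\le b(V)-\theta b(x^\circ)-q+\gamma\one\\
&\le b(W)-q+(2L+1)\gamma\one-\theta b(x^\circ)\le b(W)-q.
\end{align*}
By (\ref{2.2}), $X\ge W$.
\end{proof}

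\begin{lemma}\label{lem:2}
There is a constant $C_2$ with the following property. For any $\Delta\in(0,1]$ and any admissible $\alpha$ there are functions $a:\mathbb R_+\to\Pi$ and $r:\mathbb R_+\to[0,1]$, constant on each interval $I_k=[(k-1)\Delta,k\Delta)$, such that $a$ is $C_2\Delta^2$-feasible and
\begin{equation}\label{2.4}
r_t\le\varphi(p)+p\cdot a_t\quad(p\ge0,\ t\ge0),\qquad\int_0^\infty e^{-\beta t}r_t\,dt\ge J(\alpha)-C_2\Delta^2.
\end{equation}
\end{lemma}
\begin{proof}
For a continuous function $u$ on $\mathbb R_+$ let $Mu$ be continuous and affine on each $I_k$, with
$$Mu(0)=u(0),\qquad Mu(k\Delta)=\frac1\Delta\int_{(k-1/2)\Delta}^{(k+1/2)\Delta}u\,ds,\quad k\ge1.$$
If $u$ has Lipschitz constant $H$ and $G_t=\int_0^tu\,ds$, then
\begin{equation}\label{2.5}
|Mu-u|\le H\Delta,\quad|MG-G|\le H\Delta^2,\quad\Bigl|\int_0^t(Mu-u)\,ds\Bigr|\le2H\Delta^2.
\end{equation}
The first two bounds are the usual errors of symmetric averaging and linear interpolation. For the third, note that
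$$\int_0^{k\Delta}Mu\,ds=\frac\Delta2u(0)+\int_{\Delta/2}^{(k-1/2)\Delta}u\,ds+\frac\Delta2Mu(k\Delta).$$
This differs from $G_{k\Delta}$ by at most $H\Delta^2$. Between the nodes use the first bound.

Let $X$ be the path of $\alpha$, and put $\rho_t=\sum_if_i(\alpha^i_t)$. Let $Q$, $R$, $G$ be the integrals from $0$ of $q$, $\rho$ and $u=b(X)$. The function $u$ is Lipschitz with constant $H=L(1+\max|b|)$. Define
$$a=(MQ)',\qquad r=(MR)',\qquad Y=MX,\qquad g=Mu.$$
Each value of $M$ is an average, so $Y\in\Pi$, and $g\le b(Y)$ by Jensen's inequality. Since $X=x+G-Q$, we get from (\ref{2.5})
$$\Bigl|Y_t-x-\int_0^t(g-a)\,ds\Bigr|=\Bigl|MG(t)-\int_0^tMu\,ds\Bigr|\le3H\Delta^2.$$

The operator $M$ preserves affine functions and monotonicity. Hence the linear map $q\mapsto(MQ)'$ preserves constants and inequalities. It follows that $a\in\Pi$ and $r\in[0,1]$, and that $\rho\le\varphi(p)+p\cdot q$ implies the first part of (\ref{2.4}). Finally, two integrations by parts and (\ref{2.5}), applied to $R$, give
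$$\int_0^\infty e^{-\beta t}(r-\rho)\,dt=\beta^2\int_0^\infty e^{-\beta t}\int_0^t(MR-R)\,ds\,dt\ge-2\beta\Delta^2.\qedhere$$
\end{proof}

\section{Cooperative harvesting problem: the case of unknown revenues}
\label{sec:3}
In this section taxes are rescaled to lie in $\Pi$, and the constants in $O(\cdot)$ are absolute. Let $\phi$ be an unknown convex function on $\Pi$. A \emph{trial} at $y\in\Pi$ returns a vector $D\in\Pi$ such that $-D$ is a subgradient of $\phi$ at $y$. It does not return $\phi(y)$. For $a\in\Pi$ put
$$U(a)=\min_{y\in\Pi}(\phi(y)+y\cdot a),\qquad\Gamma_a(y)=\phi(y)+y\cdot a-U(a).$$
Thus $U(a)$ plays the role of the concavified revenue from the catch $a$, and $\Gamma_a\ge0$ vanishes at the taxes supporting this catch. A trial gives the subgradient $g=a-D$ of $\Gamma_a$, and $|g|\le1$. In particular, $|\Gamma_a(y)-\Gamma_a(y')|\le d|y-y'|$.

The next lemma is the centre of gravity method with an accuracy certificate; cf.\ \cite{NOR10,PLW}.

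\begin{lemma}\label{lem:3}
Let $a\in\Pi$ and $\eta\in(0,1)$. After $O(d\log(2d/\eta))$ trials, at points $y_j$ with subgradients $g_j$, one can find weights $\lambda_j\ge0$, $\sum_j\lambda_j=1$, such that
\begin{equation}\label{3.1}
\sum_j\lambda_jg_j\cdot(y_j-y)\le\eta,\qquad y\in\Pi.
\end{equation}
In particular, $\Gamma_a(\sum_j\lambda_jy_j)\le\eta$.
\end{lemma}
\begin{proof}
Put $\Pi_0=\Pi$. Let $y_j$ be the centroid of $\Pi_{j-1}$, and let $\Pi_j=\{y\in\Pi_{j-1}:g_j\cdot(y_j-y)\ge0\}$. If some $g_j=0$, give it the whole weight. Otherwise each step removes at least the fraction $1/e>1/3$ of the volume \cite{Gru60}. Stop at the first $n$ with $(2/3)^n<(\eta/d)^d$.

If some $y\in\Pi$ had $g_j\cdot(y_j-y)>\eta$ for all $j\le n$, then $\Pi_n$ would contain the cube $y+(\eta/d)(\Pi-y)$, whose volume is too large. So $\max_y\min_jg_j\cdot(y_j-y)\le\eta$, and the minimax theorem gives (\ref{3.1}). For the last claim take $y$ with $\Gamma_a(y)=0$ and use convexity.
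\end{proof}

Let $\ell$ be a continuous convex function on $\Pi$ with $\min\ell=0$. Let $\mu$ be the probability measure on $\Pi$ with density proportional to $e^{-\ell}$. Denote its mean by $m$ and its covariance matrix by $\Sigma$, and put $\|z\|=(z\cdot\Sigma z)^{1/2}$. We collect some standard properties of such measures.

\begin{lemma}\label{lem:4}
There is an absolute constant $A\ge1$ such that, for $\|z\|=1$ and $\xi(y)=z\cdot(y-m)$,
\begin{enumerate}
\item[(a)] $\mu(\xi\ge1/10)\ge1/4$;
\item[(b)] $\int e^{s\xi}\,d\mu\le e^{As^2}$ for $|s|\le1/2$;
\item[(c)] $\int\ell\,d\mu\le d$;
\item[(d)] $|\xi(y)|\le6d+\ell(y)$ for all $y\in\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $\xi$ is log-concave, with mean $0$ and variance $1$. Hence its density is at most $1$, $\mu(\xi\ge0)\ge1/e$, and $\mu(\pm\xi\ge t)\le e^{1-t}$: see \cite[Section 5]{LV07}. The first two facts give (a). The third gives (b), since $e^{s\xi}\le1+s\xi+s^2\xi^2e^{|\xi|/2}$.

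Let $\ell(y^*)=0$ and $0<s<1$. From $\ell(y^*+s(y-y^*))\le s\ell(y)$ we get $\int_\Pi e^{-\ell}\,dy\ge s^d\int_\Pi e^{-s\ell}\,dy$, that is, $\int e^{(1-s)\ell}\,d\mu\le s^{-d}$. Jensen's inequality and $s\uparrow1$ give (c).

For (d) we may assume that $t=\xi(y)\ge0$. The map $y'\mapsto(y'+y)/2$ sends $\{\xi\ge0\}$ into $\{\xi\ge t/2\}$ and increases $\ell$ by at most $\ell(y)/2$. Therefore $e^{1-t/2}\ge2^{-d}e^{-\ell(y)/2-1}$, and $t\le4+2d\log2+\ell(y)\le 6d+\ell(y)$.
\end{proof}

Fix a scale $\varepsilon\in(0,1]$. A \emph{model} is a pair $(a,\ell)$, where $a\in\Pi$ is its \emph{anchor} and $\ell$ is a continuous convex function with $0\le\varepsilon\ell\le\Gamma_a$ on $\Pi$. For example, $(a,0)$ is a model. Since $\ell$ vanishes where $\Gamma_a$ does, Lemma \ref{lem:4} applies. The \emph{score} of a model is
$$\Lambda=U(a)-\varepsilon\log\int_\Pi e^{-\ell}\,dy.$$
We have $\ell\le1$ on a cube of side $\varepsilon/d$ containing a zero of $\Gamma_a$. Hence
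\begin{equation}\label{3.2}
U(a)\le\Lambda\le U(a)+\varepsilon B_\varepsilon,\qquad B_\varepsilon=1+d\log(d/\varepsilon).
\end{equation}
Put $\kappa=1/(20\sqrt d)$ and $\varrho=\kappa/(4A)$. With the model we associate the concave function
$$S(a')=\Lambda+m\cdot(a'-a)-\kappa\|a'-a\|.$$
If $a$ and $\ell$ are known, then $S$ is known up to an additive constant. The next two lemmas show that, after a test, $S$ is almost an upper bound for $U$ everywhere, and that it is almost a lower bound near the anchor.

\begin{lemma}[test]\label{lem:5}
Given a known model, $2d$ trials either produce a known model with the same anchor and a score larger by at least $\varepsilon/10$, or certify that
\begin{equation}\label{3.3}
U(a')\le S(a')+1300d^2\varepsilon,\qquad a'\in\Pi.
\end{equation}
\end{lemma}
\begin{proof}
Make trials at the points $m\pm\Sigma^{1/2}e_i/20$, where $e_1,\dots,e_d$ is the standard basis. Each such point $y_0$ satisfies $|z\cdot(y_0-m)|\le\|z\|/20$ for all $z$. So it lies in $\Pi$, by Lemma \ref{lem:4}(a) and the separation theorem.

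Suppose that $\|g\|>200d\varepsilon$ for the subgradient $g$ of $\Gamma_a$ obtained at one of these points $y_0$. Since $\Gamma_a(y)\ge g\cdot(y-y_0)$, we get a new model on replacing $\ell(y)$ by $\max\{\ell(y),g\cdot(y-y_0)/\varepsilon\}$. By Lemma \ref{lem:4}(a) the new function exceeds $10d$ with $\mu$-probability at least $1/4$. By (c) the old one exceeds $8d$ with probability at most $1/8$. So $\int e^{-\ell}dy$ is multiplied by at most $1-(1-e^{-2})/8<e^{-1/10}$.

Otherwise let $\Gamma_a(y^*)=0$. By Lemma \ref{lem:4}(d), at each of the $2d$ points
$$\Gamma_a(y_0)\le g\cdot(y_0-y^*)\le200d\varepsilon(1/20+6d)\le1300d^2\varepsilon.$$
For $z=a'-a$, one of these points has $(y_0-m)\cdot z\le-\kappa\|z\|$. Since $U(a')\le U(a)+\Gamma_a(y_0)+y_0\cdot z$ and $U(a)\le\Lambda$, we obtain (\ref{3.3}).
\end{proof}

\begin{lemma}[shift]\label{lem:6}
Let $(a,\ell)$ be a known model, $a'\in\Pi$ and $\|a'-a\|\le\varrho\varepsilon$. Then
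\begin{equation}\label{3.4}
S(a')\le U(a')+\varepsilon B_\varepsilon.
\end{equation}
If $\|a'-a\|=\varrho\varepsilon$, then $O(d^{5/2}\log(2d/\varepsilon))$ trials produce a known model with anchor $a'$ and score at least $S(a')+\kappa\varrho\varepsilon/2$.
\end{lemma}
\begin{proof}
Put $z=a'-a$, $s=\|z\|/\varepsilon$ and $V_0=U(a')-U(a)$. Then $\Gamma_{a'}(y)=\Gamma_a(y)+z\cdot y-V_0$. So for every $V\ge V_0$ the function
$$\ell'(y)=\max\{0,\ \ell(y)+(z\cdot y-V)/\varepsilon\}$$
defines a model with anchor $a'$. By Lemma \ref{lem:4}(b) and $As\le\kappa/4$, its score satisfies
\begin{equation}\label{3.5}
\Lambda'\ge\Lambda+m\cdot z-As^2\varepsilon-(V-V_0)\ge S(a')+\tfrac34\kappa s\varepsilon-(V-V_0).
\end{equation}
Taking $V=V_0$ and applying (\ref{3.2}) to $\Lambda'$, we get (\ref{3.4}).

Now let $s=\varrho$. By (\ref{3.5}) it is enough to compute $V$ with $0\le V-V_0\le\kappa\varrho\varepsilon/4$. Put
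$$n=\lceil240d/\kappa\rceil,\qquad\eta=\frac{\kappa\varrho\varepsilon}{16n},\qquad a^i=a+\frac inz,\quad 0\le i\le n.$$
By Lemma \ref{lem:3}, the stated number of trials gives points $y^i$ with $\Gamma_{a^i}(y^i)\le\eta$. The definition of $U$ implies that
$$y^{i+1}\cdot z/n-\eta\le U(a^{i+1})-U(a^i)\le y^i\cdot z/n+\eta.$$
Hence the known number $V=n\eta+\sum_{i<n}y^i\cdot z/n$ satisfies
$$0\le V-V_0\le\chi/n+2n\eta,\qquad\chi=(y^0-y^n)\cdot z.$$

It remains to bound $\chi$. We have $\varepsilon\ell(y^0)\le\eta$. Since $V_0\le y^0\cdot z+\eta$, we also have
$$\varepsilon\ell(y^n)\le\Gamma_a(y^n)=\Gamma_{a'}(y^n)-y^n\cdot z+V_0\le\chi+2\eta.$$
Lemma \ref{lem:4}(d), applied at $y^0$ and $y^n$, gives $\chi\le\varrho(12d\varepsilon+3\eta+\chi)$. As $\varrho\le1/2$ and $\eta\le\varepsilon$, it follows that $\chi\le30d\varrho\varepsilon$. Thus each of $\chi/n$ and $2n\eta$ is at most $\kappa\varrho\varepsilon/8$.
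\end{proof}

\begin{theorem}\label{th:1}
Let $\phi_1,\dots,\phi_N$ be convex functions on $\Pi$, accessible only by trials, and let $U_k(a)=\min_{y\in\Pi}(\phi_k(y)+y\cdot a)$. Let $\mathscr P\subset\Pi^N$ be a known non-empty compact convex set, and let $\eta\in(0,1)$. A deterministic procedure with $O(d^6N\log^3(2dN/\eta))$ trials in total finds $c\in\mathscr P$ such that
$$\sum_kU_k(c_k)\ge U^*-\eta,\qquad U^*=\max_{c'\in\mathscr P}\sum_kU_k(c'_k).$$
\end{theorem}
\begin{proof}
Let $\varepsilon_*$ be the largest of the numbers $1,1/2,1/4,\dots$ for which $NB\varepsilon_*\le\eta$, where $B=1300d^2+B_{\varepsilon_*}$. Then $\log(1/\varepsilon_*)=O(\log(2dN/\eta))$. The procedure has stages $\varepsilon=1,1/2,\dots,\varepsilon_*$. A stage receives $c\in\mathscr P$ with $\sum_kU_k(c_k)\ge U^*-2NB\varepsilon$, and returns a point with error at most $NB\varepsilon$. Any point of $\mathscr P$ can start the first stage, because each $U_k$ varies by at most $d$ on $\Pi$.

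During a stage we keep a model $(a_k,\ell_k)$ for each $\phi_k$, with its norm $\|\cdot\|_k$ and its function $S_k$. Initially $a_k=c_k$ and $\ell_k=0$. Whenever a model is created, we apply Lemma \ref{lem:5} to it repeatedly, until (\ref{3.3}) is certified. We maintain the inequalities
\begin{equation}\label{3.6}
\|c_k-a_k\|_k\le\varrho\varepsilon,\qquad k=1,\dots,N.
\end{equation}

Repeat the following step. Find a maximizer $c^*$ of $\sum_kS_k$ on $\mathscr P$; this needs no trials. If $c^*$ satisfies (\ref{3.6}), return it. Otherwise move $c$ along the segment towards $c^*$ as far as (\ref{3.6}) allows. Then equality holds in (\ref{3.6}) for some $k$. For one such $k$ use Lemma \ref{lem:6} to create a new model with anchor $c_k$.

Consider the potential $\Phi=\sum_kS_k(c_k)$. Initially $\Phi\ge U^*-2NB\varepsilon$. By (\ref{3.4}) and (\ref{3.6}), always $\Phi\le U^*+NB\varepsilon$. A move towards $c^*$ does not decrease $\Phi$, by concavity. Right after a shift of the $k$-th model, and during its tests, we have $c_k=a_k$, so that $S_k(c_k)$ is its score. Hence a shift increases $\Phi$ by at least $\kappa\varrho\varepsilon/2$, and a test which changes a model increases it by at least $\varepsilon/10$. Since $1/(\kappa\varrho)=O(d)$, there are $O(dNB)$ such events. So the stage ends after $O(d^{7/2}NB\log(2d/\varepsilon))$ trials.

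At its end (\ref{3.4}) and (\ref{3.3}) give
$$\sum_kU_k(c_k^*)\ge\max_{\mathscr P}\sum_kS_k-N\varepsilon B_\varepsilon\ge U^*-NB\varepsilon.$$
Summing the numbers of trials over the stages, we get the result.
\end{proof}

\section{Taxation by an uninformed regulator}
\label{sec:4}
Facing a tax $p\in\mathbb R^d_+$, a myopic agent chooses a maximizer $\alpha^i(p)$ in (\ref{2.3}). The selection $p\mapsto\alpha^i(p)$ is arbitrary and unknown, but fixed; we regard it as a part of the community. Put
$$D(p)=\sum_i\alpha^i(p),\qquad\rho(p)=\sum_if_i(\alpha^i(p))=\varphi(p)+p\cdot D(p).$$
Then $-D(p)$ is a subgradient of the convex function $\varphi$ at $p$.

A \emph{tax rule} announces taxes $p_0,p_1,\dots$ at dates $0=\tau_0<\tau_1<\dots$, and each tax stays in force until the next announcement, if there is one. The choice of $\tau_l$ and $p_l$ may depend only on $b$, $\beta$, $x$ and the observed catches $D(p_0),\dots,D(p_{l-1})$. The rule uses the \emph{calendar of step $h$} if $\tau_l=lh$. Its \emph{loss} is $v(x)-J(\alpha)$, where $\alpha$ is the induced strategy. If $\alpha$ is not admissible, the loss is $+\infty$.

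Both of our rules begin with the same trials. Fix a constant $C_0\ge C_2+1$. For small $\Delta>0$ put
$$\delta=C_0\Delta^2,\qquad\theta=4C_1\delta,\qquad N=\Bigl\lceil\frac{2\log(1/\Delta)}{\beta\Delta}\Bigr\rceil,\qquad T=N\Delta,$$
so that $\delta<\Delta$, $\theta<1$ and $e^{-\beta T}\le\Delta^2$. Identify $a\in\Pi^N$ with the plan equal to $a_k$ on $I_k$ and to zero after $T$. Let $\mathscr P$ be the closure in $\Pi^N$ of the set of $C_2\Delta^2$-feasible plans. It is known, compact and convex, and its elements are $\delta$-feasible. Put
$$w_k=\int_{I_k}e^{-\beta t}\,dt,\qquad s_k=\delta w_k,\qquad\phi_k(y)=s_k\varphi(y/s_k).$$
A trial of $\phi_k$ at $y$ consists in announcing the tax $y/s_k$ and observing the catch. If $a$, $r$ come from Lemma \ref{lem:2}, then $U_k(a_k)\ge s_kr_k$ by (\ref{2.4}). Consequently,
\begin{equation}\label{4.1}
U^*\ge\delta\,(v(x)-C\delta).
\end{equation}

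Apply Theorem \ref{th:1} with $\eta=\delta^2$, and denote its result by $a\in\mathscr P$. Then, for each $k$, apply Lemma \ref{lem:3} to $\phi_k$ and $a_k$ with $\eta=\delta^2/N$. This gives a list of taxes $p_{kj}=y_j/s_k$ with weights $\lambda_j$. Let $\overline D_k$ and $\overline\rho_k$ be the weighted means of $D(p_{kj})$ and $\rho(p_{kj})$. We have
$$s_k\rho(p_{kj})=\phi_k(y_j)+y_j\cdot a_k-g_j\cdot y_j\ge U_k(a_k)-g_j\cdot y_j.$$
So (\ref{3.1}) implies that
$$s_k\overline\rho_k\ge U_k(a_k)-\delta^2/N+y\cdot(\overline D_k-a_k),\qquad y\in\Pi.$$
Take $y=0$ and use (\ref{4.1}). Then take for $y$ the basis vectors and use $U_k\ge0$, $s_k\overline\rho_k\le\delta$. We obtain
\begin{equation}\label{4.2}
\sum_kw_k\overline\rho_k\ge v(x)-C\delta,\qquad\overline D_k\le a_k+2\delta\one.
\end{equation}

Call $\one/\delta$ the \emph{closing tax}. Since $\varphi\ge0$ and $\rho\le1$, it induces a catch of at most $\delta\one$. Multiply the weights in each list by $1-\theta$, and add the closing tax with weight $\theta$. The \emph{nominal} catch and revenue of a tax are the actual ones, except that both are counted as zero for the closing tax. Let $c$ and $\overline r$ be the step functions equal on $I_k$ to their weighted means over the $k$-th list, and to zero after $T$. By (\ref{4.2}),
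\begin{equation}\label{4.3}
c\le(1-\theta)a+2\delta\one,\qquad\int_0^\infty e^{-\beta t}\,\overline r_t\,dt\ge v(x)-C\delta.
\end{equation}
The number of trials and the total length of the lists are both bounded by a known integer
\begin{equation}\label{4.4}
n_*\le C_3\Delta^{-1}\log^4(1/\Delta).
\end{equation}

\begin{theorem}\label{th:2}
Let Assumption \ref{as:1} hold. For all sufficiently small $h$ there is a deterministic rule on the calendar of step $h$ which, for every community, keeps all stocks positive and has loss at most $Ch^{2/3}\log^{8/3}(1/h)$.
\end{theorem}
\begin{proof}
Let $\Delta$ be the least multiple of $h$ with $\Delta^3\ge3C_3h\log^4(1/h)$. Then $3n_*h\le\delta$ by (\ref{4.4}).

We first define a schedule starting at time $0$. In the $s$-th period of $I_k$ use a tax from the $k$-th list whose number of previous uses in $I_k$ is less than $s$ times its weight. Such a tax exists, since there were only $s-1$ previous periods. After $s$ periods no count exceeds $s$ times the weight by more than one. These deviations add up to zero, so the sum of their absolute values is at most twice the length of the list. After $T$ use the closing tax.

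The rule spends the first $n_*$ periods on the trials, filling unused periods with the closing tax. Then it joins the schedule at the current date. Let $\widetilde q$ and $\widetilde\rho$ be the resulting nominal catch and revenue. For all $t$, each of the integrals
$$e_t=\int_0^t(\widetilde q-c)\,ds,\qquad\int_0^t(\widetilde\rho-\overline r)\,ds$$
has norm at most $2n_*h+n_*h\le\delta$. By (\ref{4.3}) the actual catch satisfies
$$q\le\widetilde q+\delta\one\le(1-\theta)a+3\delta\one+\dot e.$$
Lemma \ref{lem:1} with $\gamma=4\delta$ shows that $X>0$. The actual revenue is at least $\widetilde\rho$, so integration by parts and (\ref{4.3}) give
$$J\ge\int_0^\infty e^{-\beta t}\,\overline r_t\,dt-\delta\ge v(x)-C\Delta^2.\qedhere$$
\end{proof}

For comparison, a regulator who knows the community loses only $O(h)$. The trials can then be simulated. Moreover, if subsets of the unit ball of an $l$-dimensional normed space contain $0$ in their convex hulls, one can select a vector from each so that all partial sums have norm at most $2l$ \cite{BG81}. Applied to the possible values of $(\widetilde q-c,\widetilde\rho-\overline r)$ in successive periods, this bounds both integrals above by $2(d+1)h$. So $\Delta$ can be taken of order $\sqrt h$.

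We now let the regulator choose the dates, and count the announcements. Each tax in a list will be used only twice. The resulting fishing pulses are long, and we need a further condition, which expresses smoothness and the absence of immigration.

\begin{assumption}\label{as:2}
The map $b$ has a $C^2$ extension to a neighbourhood of $\Pi$, and this extension satisfies $b_j(y)=0$ whenever $y_j=0$.
\end{assumption}

For example, it holds for any number of Verhulst populations linked only through joint catches.

\begin{lemma}\label{lem:7}
Let Assumption \ref{as:2} hold, let $C_0$ be large enough, and then $\Delta$ small enough. On an interval $[s,s']$ of length at most $\Delta$, let $\widetilde q_t\in\Pi$ be symmetric about the midpoint and have mean $c$. Let $W$ and $Z$ be the paths under the catches $\widetilde q+\delta\one$ and $c+2\delta\one$, with $W_s=Z_s\in\Pi$. If $Z>0$ on $[s,s']$, then $W>0$ on $[s,s']$ and $W_{s'}\ge Z_{s'}$.
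\end{lemma}
\begin{proof}
First let $W$ solve the equation with the smooth extension of $b$. Put $y=Z_s$, $e_t=\int_s^t(\widetilde q-c)\,du$ and $E=W-Z+e$. Then $e_{s'}=0$, and $\int_s^{s'}e\,dt=0$ by symmetry. As $\delta\le\Delta$, the constants in the following estimates do not depend on $C_0$.

Both paths stay within $O(\Delta)$ of $y$. So $\dot E=b(W)-b(Z)+\delta\one$ is $O(\Delta)$, and $E=O(\Delta^2)$. Taylor's formula now gives
$$\dot E=-b'(y)e+\delta\one+O(\Delta^2).$$
Thus $W_{s'}-Z_{s'}=E_{s'}\ge(s'-s)(C_0-C)\Delta^2\one\ge0$.

Since $\dot W_j\le CW_j$ whenever $W_j>0$, a coordinate which reaches zero cannot become positive again. Hence $W>0$ on $[s,s']$. The solution for the extension of Section \ref{sec:2} never exceeds $\one$, so it coincides with $W$ until one of its coordinates vanishes. Therefore the two coincide on $[s,s']$.
\end{proof}

\begin{theorem}\label{th:3}
Let Assumptions \ref{as:1} and \ref{as:2} hold. For all sufficiently large $K$ there is a deterministic rule with at most $K$ announcements which, for every community, keeps all stocks positive and has loss at most $CK^{-2}\log^8K$.
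\end{theorem}
\begin{proof}
Take $C_0$ as in Lemma \ref{lem:7}. Make the trials during $[0,\delta)$. On each of the intervals $[\delta,\Delta),I_2,\dots,I_N$ run through the corresponding list, and then through the same list in reverse order. In each run give each tax half of its share of the interval. After $T$ use the closing tax. This takes at most $3n_*+1$ announcements. By (\ref{4.4}), that is at most $K$ for $\Delta=4C_3K^{-1}\log^4K$.

Let $Z$ be the path under the actual catch on $[0,\delta)$ and under the catch $c+2\delta\one$ afterwards. By (\ref{4.3}) and Lemma \ref{lem:1}, with $\gamma=4\delta$ and $e_t=\min\{t,\delta\}\one$, we have $Z>0$. The actual catch exceeds the nominal one by at most $\delta\one$. So Lemma \ref{lem:7} and (\ref{2.2}) show, by induction over the intervals, that $X>0$ on each of them and $X\ge Z$ at their ends. After $T$ we have $X\ge Z$ by (\ref{2.2}).

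On each interval $[s,s']$ the nominal revenue minus $\overline r$ is symmetric and has mean zero. It is therefore orthogonal to affine functions, and its integral against $e^{-\beta t}$ is $O(\Delta^3e^{-\beta s})$. These errors add up to $O(\Delta^2)$. The trials cost at most $\delta$. By (\ref{4.3}) the loss is $O(\Delta^2)$.
\end{proof}

Fixed tie-breaking was used only to ensure that a listed tax induces the same catch when it is announced again. A slight randomization removes this requirement. In Lemma \ref{lem:3}, draw $y_j$ uniformly from a ball about the centroid, so small that each step still removes a third of the volume. Then $\varphi$ is almost surely differentiable at all the taxes $p_{kj}$, and the total catch and revenue there are unique. So, for these randomized rules, the conclusions of Theorems \ref{th:2} and \ref{th:3} hold almost surely even if ties are broken anew at each announcement.

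Our rules almost close the fishery after the date $T$. On a calendar they can be restarted instead. The constants in Theorem \ref{th:2} are uniform over initial stocks above a fixed vector $\underline x$, $0<\underline x\le x$, because $x^\circ$ in Lemma \ref{lem:1} can be chosen common to all of them. The \emph{restarted rule} begins afresh from the current stock at each multiple of $h\lceil1/h\rceil$ at which $X\ge\underline x$. Let $\varepsilon_h$ be the bound of Theorem \ref{th:2}, and let $s<s'$ be consecutive restarts. The abandoned continuation is admissible, so the discounted revenue on $[s,s']$ is at least
$$e^{-\beta s}(v(X_s)-\varepsilon_h)-e^{-\beta s'}v(X_{s'}).$$
By summation, the restarted rule loses at most $\varepsilon_h/(1-e^{-\beta})$. In the model of \cite{RU} it is also stabilizing.

\begin{corollary}
Let $d=1$. Let $b$ be differentiable and strictly concave near $[0,1]$, with $b(0)=b(1)=0$ and $b'(\widehat x)=\beta$, where $\underline x<x,\widehat x<1$. Fix a community in which the sets $A_i$ are intervals and the least maximizers of the $f_i$ add up to more than $\max b$. Then for any $\sigma>0$ and all sufficiently small $h$, depending on $\sigma$ and the community, the restarted rule gives $|X_t-\widehat x|\le\sigma$ for all large $t$.
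\end{corollary}
\begin{proof}
By \cite[Theorems 2--4]{RU}, $v$ is concave and strictly increasing, and is also the value function of the problem with concavified total revenue. That problem has an optimal path $X^y$ from each $y\in(0,1)$. It moves strictly monotonically towards $\widehat x$, and stays there if it arrives. The optimal path is unique. Otherwise, by the strict concavity of $b$, the mean of two optimal controls would at some date leave more stock than the mean of their paths, and would give a value above $v(y)$.

Controls form a weak$^*$ compact set, on which the concavified objective is upper semicontinuous. So, if $y_n\to y$, paths from $y_n$ whose losses tend to zero converge to $X^y$ uniformly on $[0,2]$. In particular, $X^y$ depends continuously on $y$.

We may assume that $x$ and $[\widehat x-\sigma,\widehat x+\sigma]$ lie in a compact interval $E\subset(\underline x,1)$. Choose $\zeta\in(0,\sigma/4)$ such that $|X_1^y-\widehat x|\le|y-\widehat x|-2\zeta$ whenever $y\in E$ and $|y-\widehat x|\ge\sigma/2$. For small $h$, the rule started at any $y\in E$ stays within $\zeta$ of $X^y$ on $[0,2]$. Hence the stocks at the restarts remain in $E$. Their distance from $\widehat x$ falls by at least $\zeta$ at each restart until it is below $\sigma/2$, and never exceeds $3\sigma/4$ afterwards. Between these later restarts the distance is at most $\sigma$.
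\end{proof}

\section{Lower bounds}
\label{sec:5}
Let $d=1$. Assume that $b$ is strictly concave and $C^2$ near $[0,1]$, and that
\begin{equation}\label{5.1}
b(0)=b(1)=0,\qquad\max b<1,\qquad b'(\widehat x)=\beta,\qquad0<\widehat x<x<1.
\end{equation}
Then Assumptions \ref{as:1} and \ref{as:2} hold. An example is $b(y)=y(1-y)$ with $\beta<1$ and $(1-\beta)/2<x<1$.

The obstacle on a calendar is that the correct initial tax depends on an integral of $D$ over taxes which are costly to announce early. We hide perturbations of $D$ between the announced taxes, as in the lower bounds of Kiefer \cite{Kie57} and Novak \cite{Nov92} for the quadrature of monotone functions.

Let $u\ge0$ be supported in a closed subinterval of $(0,1)$ and have Lipschitz constant at most $1/2$. Put $D_u(p)=(1-p)^++u(p)$. This is a decreasing bijection of $[0,1]$. Consider one agent with catch set $[0,1]$ and revenue
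$$f_u(q)=\int_0^qD_u^{-1}(s)\,ds.$$
Then $0\le f_u\le1$ and $f_u''\le-2/3$ a.e. The agent's unique response is $D_u$, and the profit is $\varphi_u(p)=\int_p^\infty D_u\,ds$.

We use the following results of \cite[Section 2]{RU}. The value function $v_u$ is strictly increasing, strictly concave and $C^1$ on $(0,1)$, and
\begin{equation}\label{5.2}
\beta v_u=bv_u'+\varphi_u(v_u').
\end{equation}
The drift $b-D_u(v_u')$ is negative on $(\widehat x,1)$ and vanishes at $\widehat x$. The path $X^u$ from $x$ with this drift, stopped if it reaches $\widehat x$, is optimal.

Put $p_t^u=v_u'(X_t^u)\in(0,1)$ and $q_t^u=D_u(p^u_t)$. By the implicit function theorem applied to (\ref{5.2}), $v_u$ is $C^2$ on $(\widehat x,1)$. Differentiating (\ref{5.2}), we get
\begin{equation}\label{5.3}
\dot p^u=(\beta-b'(X^u))p^u.
\end{equation}
This also holds, trivially, while $X^u=\widehat x$.

\begin{lemma}\label{lem:8}
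For any admissible catch $q$ and any two functions $u,\widetilde u$ as above,
\begin{align}
v_u(x)-\int_0^\infty e^{-\beta t}f_u(q_t)\,dt&\ge\frac13\int_0^\infty e^{-\beta t}(q_t-q_t^u)^2\,dt,\label{5.4}\\
v_{\widetilde u}(x)-v_u(x)&\le\int_0^\infty e^{-\beta t}(\varphi_{\widetilde u}-\varphi_u)(p_t^u)\,dt.\label{5.5}
\end{align}
\end{lemma}
\begin{proof}
Let $X$ be the path of $q$. By (\ref{5.3}) and the concavity of $b$,
$$\frac d{dt}\bigl(e^{-\beta t}p^u(X-X^u)\bigr)\le-e^{-\beta t}p^u(q-q^u).$$
Hence $\int_0^\infty e^{-\beta t}p^u(q-q^u)\,dt\le0$. It remains to integrate the inequalities
\begin{align*}
f_u(q)&\le f_u(q^u)+p^u(q-q^u)-(q-q^u)^2/3,\\
f_{\widetilde u}(q)&\le f_u(q^u)+p^u(q-q^u)+(\varphi_{\widetilde u}-\varphi_u)(p^u).\qedhere
\end{align*}
\end{proof}

A \emph{randomized rule} is a deterministic rule drawn at random, independently of the community.

\begin{theorem}\label{th:4}
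Under the assumptions of this section there is $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For the agent with revenue $f_0(q)=q-q^2/2$, every rule with at most $K$ announcements loses at least $cK^{-2}$, even if it is designed for this agent.
\item[(ii)] For small $h$, every deterministic rule on the calendar of step $h$ loses at least $ch^{2/3}$ for some agent $f_u$.
\item[(iii)] For small $h$, every randomized rule on this calendar has expected loss at least $ch^{3/4}$ for some agent $f_u$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\widehat x<y_2<y_1<x$ and put $t_1=x-y_1$. Since catches do not exceed $1$, all paths stay at or above $y_1$ on $[0,t_1]$.

By (\ref{5.3}), $\dot q^0=-\dot p^0\le-c_0$ on $[0,t_1]$, for some $c_0>0$. A rule with $K$ announcements induces at most $K$ values of the catch. On at least half of $[0,t_1]$ the function $q^0$ is at distance at least $c_0t_1/(4K)$ from all of them. So (i) follows from (\ref{5.4}).

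For (ii) and (iii) choose an interval $I=[P_1,P_2]$ with
$$v_0'(y_1)<P_1<P_2<v_0'(y_2).$$
Divide it into $N$ equal cells. On each cell take the tent function with slopes $\pm1/2$ which vanishes at the ends. Its area is $a_N=(P_2-P_1)^2/(8N^2)$. For $\omega\in\{0,1\}^N$ let $u_\omega$ be the sum of the tents with $\omega_j=1$. We write the index $\omega$ for $u_\omega$.

We have $|f_\omega-f_0|\le\max u_\omega=O(1/N)$. So $v_\omega\to v_0$ as $N\to\infty$, uniformly in $\omega$. By concavity, $v_\omega'\to v_0'$ uniformly on $[y_2,x]$ \cite[Theorem 25.7]{Roc70}. In particular, the drifts on $[y_2,x]$ are uniformly negative for large $N$. Hence there are $\sigma,t_2>0$ such that, for all large $N$ and all $\omega$,
\begin{equation}\label{5.6}
p_t^\omega\le P_1-\sigma\quad(t\le t_1),\qquad p_t^\omega\ge P_2\quad(t\ge t_2).
\end{equation}

Put $\Psi(\omega)=\beta v_\omega(x)-\varphi_\omega(0)$. By (\ref{5.2}) and (\ref{5.6}),
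\begin{equation}\label{5.7}
\Psi(\omega)=(b(x)-1)p_0^\omega+(p_0^\omega)^2/2.
\end{equation}
Let $\omega'\ge\omega$ differ from $\omega$ in $k$ coordinates. The function $\varphi_{\omega'}-\varphi_\omega$ is non-increasing, equals $ka_N$ at $0$, and vanishes on $[P_2,\infty)$. So (\ref{5.5}) and (\ref{5.6}) give
\begin{equation}\label{5.8}
\Psi(\omega)-\Psi(\omega')\ge ka_Ne^{-\beta t_2}=c_1kN^{-2}.
\end{equation}

Fix a deterministic rule on a calendar of step $h\le t_1/2$, and let $\mathscr L(\omega)$ be its loss for the agent $f_\omega$. Call a period \emph{early} if it is contained in $[0,t_1]$. The early periods cover $[0,t_1/2]$. Let $E(\omega)$ be the set of cells whose interiors contain a tax announced to this agent in an early period. During such a period the catch differs from $q^\omega$ by at least $\sigma$. By (\ref{5.4}),
\begin{equation}\label{5.9}
\#E(\omega)\le C\mathscr L(\omega)/h.
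\end{equation}

If $\omega'$ agrees with $\omega$ on $E(\omega)$, then by induction both agents meet the same early taxes and give the same responses, and $E(\omega')=E(\omega)$. This partitions $\{0,1\}^N$ into subcubes. We claim that, for $\omega$ and $\omega'$ in the same subcube,
\begin{equation}\label{5.10}
|\Psi(\omega)-\Psi(\omega')|\le C\zeta,\qquad\zeta=\sqrt{\mathscr L(\omega)}+\sqrt{\mathscr L(\omega')}.
\end{equation}
Indeed, by (\ref{5.4}) the function $q^\omega-q^{\omega'}$ has norm at most $C\zeta$ in $L^2(0,t_1/2)$. By Gronwall's inequality, $|X^\omega-X^{\omega'}|\le C\zeta$ on this interval. There $p^\omega=1-q^\omega$ and $p^{\omega'}=1-q^{\omega'}$, so $|p_t^\omega-p_t^{\omega'}|\le C\zeta$ at some date $t\le t_1/2$. Solving (\ref{5.3}) backwards from this date, we get $|p_0^\omega-p_0^{\omega'}|\le C\zeta$. Now (\ref{5.7}) gives (\ref{5.10}).

To prove (ii), take $N=\lceil h^{-1/3}\rceil$. Suppose that $\mathscr L(\omega)\le\varkappa N^{-2}$ for all $\omega$, where $\varkappa>0$ is a small constant. By (\ref{5.9}), $\#E(0)\le C\varkappa N\le N/2$. Let $\omega'$ be the indicator of the complement of $E(0)$. Then (\ref{5.8}) and (\ref{5.10}) give
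$$\frac{c_1}{2N}\le\Psi(0)-\Psi(\omega')\le\frac{C\sqrt\varkappa}N,$$
which is false for small $\varkappa$.

To prove (iii), take $N=\lceil h^{-1/4}\rceil$. Suppose that the expected loss is at most $\varkappa N^{-3}$ for every $\omega$. Then some deterministic rule has at most this average loss over $\omega$. Call $\omega$ \emph{good} if $\mathscr L(\omega)\le2\varkappa N^{-3}$ for that rule. At least half of all points are good.

By (\ref{5.9}), a subcube containing a good point has dimension $n\ge N/2$ when $\varkappa$ is small. By (\ref{5.10}), the values of $\Psi$ at its good points lie in an interval of length $C\sqrt\varkappa N^{-3/2}$. By (\ref{5.8}), these points are therefore covered by at most $1+C\sqrt{\varkappa N}$ antichains. By Sperner's theorem, an antichain occupies at most the fraction $n^{-1/2}$ of an $n$-dimensional cube. So the proportion of good points in every subcube is at most $(1+C\sqrt{\varkappa N})\sqrt{2/N}$. This is less than $1/2$ for small $\varkappa$ and large $N$, a contradiction.
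\end{proof}

The proof uses the induced catch only on $[0,t_1]$, where the stock cannot be exhausted. So Theorem \ref{th:4} remains true if extinction merely ends the fishing, instead of being assigned an infinite loss.

\end{document}
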